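# Robust recovery for stochastic block models, without reading the graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust community recovery by algorithms that inspect only a small part of their input. The input is a two-community stochastic block model with constant average degree $d$ and bias $\lambda$, in which an adversary has edited $\delta n$ edges. For small $\delta>0$, an algorithm that reads the whole graph succeeds whenever $d\lambda^2>1$. We ask: *when can the community of a given vertex be estimated from $n^{1-\Omega(1)}$ adjacency-list queries?* We prove that this is possible exactly when
$$d\lambda^4>1,$$
and that the threshold is the same with and without the adversary.

The proof has three components:

1. A local version of the trimming algorithm of Mohanty, Raghavendra & Wu [MRW24]. A vertex is deleted when its random walks collide, and the surviving walks give a low-dimensional space that retains the signal.
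2. A procedure that finds a negative direction of the Bethe Hessian inside this space from a sample of its rows.
3. A lower bound against fully adaptive algorithms, obtained by dominating the likelihood ratio of their transcript by a sum over paths.

## 1 Introduction

The stochastic block model (SBM) is a standard setting in which to ask what resources an inference problem needs. In this paper the resource is access to the input.

**Definition 1.1.** Fix $d>1$ and $0<|\lambda|<1$. For even $n$, we sample $(x,G)\sim\mathrm{SBM}_n(d,\lambda)$ by:

1. choosing $x\in\{\pm1\}^n$ uniformly subject to $\sum_v x_v=0$,
2. including each edge $uv$ independently with probability $(1+\lambda x_ux_v)d/n$.

A *$\delta$-corruption* of $G$ is any graph $\tilde G$ on $[n]$ that differs from $G$ in at most $\delta n$ edges.

**Robust recovery.** A labeling with constant correlation with $x$ can be found exactly above the Kesten–Stigum (KS) threshold $d\lambda^2=1$ [MNS15, Mas14, MNS18]. Ding, d'Orsi, Nasser & Steurer [DdNS22] showed that $\delta$-corruptions do not move this threshold. Mohanty, Raghavendra & Wu [MRW24] gave a simpler and more general algorithm. It builds a sparse matrix from the Bethe Hessian and nonbacktracking walks of *constant* length, and then trims rows until few outlier eigenvalues remain.

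**Must the graph be read?** Each row of that matrix can be computed from $O(1)$ queries to the graph. Moreover, the corruption model is the notion of distance used in testing sparse graphs. This suggests that the whole algorithm might run locally: given a vertex, it would make a few queries and report that vertex's label.

**Locality vs. robustness.** The trimming step stands in the way. A local algorithm learns about communities from cycles, which typically have length $\Omega(\log n)$. The signal carried by a walk of this length is polynomially small, and almost every such walk may use a corrupted edge. The adversary can also plant fake communities of every size, each much stronger than the true ones. In [MRW24] these are removed by repeatedly computing eigenvectors of the entire matrix.

We show that local trimming is possible, and we determine when it leads to recovery. Write
$$\alpha\triangleq\frac{\log(1/\lambda^2)}{\log d}.$$
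The KS condition is $\alpha<1$, and $d\lambda^4>1$ is the condition $\alpha<1/2$.

**Theorem 1.2 (Informal version of Theorems 4.2 and 4.3).** *If $d\lambda^4>1$, then for every $\varepsilon>0$ there is $\delta>0$ with the following property. In any $\delta$-corruption of $G$, each coordinate of a labeling with constant correlation with $x$ can be computed from $n^{1/2+\alpha+\varepsilon}$ queries.*

*If $d\lambda^4\le1$, then $n^{1-o(1)}$ queries are necessary, even without corruptions.*

**Remark 1.3 (Scope).** For $\alpha<1/2$ we also prove a lower bound of $n^{1/(2-2\alpha)-o(1)}$ queries. The two exponents agree at $\alpha=0$ and $\alpha=1/2$, and differ by less than $0.09$ in between. We do not close this gap. Our algorithm runs in polynomial time; only its number of queries is claimed to be sublinear.

### 1.1 Related work

**Robust algorithms for block models.** Banks, Mohanty & Raghavendra [BMR21] obtained robust detection down to the KS threshold, before the recovery results of [DdNS22, MRW24]. Recently, Hopkins, Hua, Mohanty, Rajaraman & Steurer [HHM+26] achieved nearly optimal accuracy under corruptions in nearly linear time. All of these algorithms read the whole graph.

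The outliers of the Bethe Hessian are studied further by Stephan & Zhu [SZ25] and Dong & McKenzie [DM26]. Our Lemmas 5.2 and 5.3 are variants of facts in [MRW24, SZ25, DM26, HHM+26], proved here in the form we need.

**Sublinear clustering.** Counting collisions of random walks goes back to Goldreich & Ron [GR00]. It underlies the cluster testers of [CPS15, CKK+18] and the clustering oracles of Gluch, Kapralov, Lattanzi, Mousavifar & Sohler [GKL+21]. These assume that each cluster is an expander and that the conductance between clusters is much smaller. Peng [Pen20] allows adversarial edits when that conductance is $O(1/\log n)$.

Chiplunkar, Kapralov, Khanna, Mousavifar & Peres [CKK+18] prove an $n^{1/2+\Omega(\eta)}$ lower bound for noisy parities with noise rate $\eta$. Query budgets for exact recovery are considered in [BMOT26]. We know of no earlier sharp threshold for sublinear-query weak recovery, even without corruptions.

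### 1.2 Organization

Section 2 explains the ideas, and Section 3 collects the facts we cite. Section 4 states the theorems and analyzes the algorithm, using lemmas proved in Sections 5–7. Section 8 proves the lower bound.

## 2 Technical overview

A heuristic explains the fourth power. Sample $pn$ vertices, explore to distance $h$ from each, and join two sampled vertices when their balls meet. The result resembles a block model with degree $pd^{2h}$ and bias $\lambda^{2h}$. It is above the KS threshold when $p>(d\lambda^2)^{-2h}$. At that density the exploration costs $pnd^h=n(d\lambda^4)^{-h}$ queries.

### 2.1 Trimming with random walks

Let $P$ be the transition matrix of a constant-length nonbacktracking walk. We construct nested sets $U_0\supseteq U_1\supseteq\dots\supseteq U_h$. We count a walk $v_{-h},\dots,v_h$ only if $v_i\in U_{|i|}$ for every $i$, so the walk is checked most strictly at its ends. Let $\Gamma_h$ be the matrix of these walks.

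This arrangement has three useful properties.

- **The noise is small.** A vertex leaves $U_j$ if its walks of length $2j$ collide. As in [MRW24], the deletions can be charged to corrupted vertices. Few vertices are deleted, and $\Gamma_h$ has polylogarithmic Frobenius norm.
- **The signal survives.** Trimming differently at each step could cancel a polynomially small signal. Because the sets are nested, a log-convexity inequality rules this out.
- **Membership is cheap to decide.** Near the start of the walks there are few vertices to check. On the far side we check only walks that collide, running the cheap tests first.

### 2.2 Rounding to communities

About $n^\alpha$ random columns of $\Gamma_h$ span a vector close to $A^{(\ell)}x$, which is the negative direction of the Bethe Hessian constructed in [MRW24]. Conversely, every balanced, sufficiently negative direction correlates with $x$. Since the space has dimension about $n^\alpha$, we can search it using about $n^\alpha$ sampled rows. Each row costs about $\sqrt n$ queries.

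### 2.3 Adaptive algorithms

An algorithm sees a forest together with some collisions. For a fixed forest, a second-moment calculation gives each edge the weight $\lambda^2$. Walks in the forest grow at rate $\sqrt d$ in Euclidean norm, which again leads to the threshold $\lambda^2\sqrt d=1$.

An adaptive algorithm, however, grows the forest in response to its collisions. We show that this gains only a polylogarithmic factor per collision, and that collisions are too far apart for these factors to accumulate.

## 3 Preliminaries

**Notation.** We put $\mu\triangleq d\lambda$ and write "whp" for "with probability $1-o(1)$". The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|z\|_n\triangleq\|z\|/\sqrt n$. We write $[z]_T$ for $z$ with each coordinate clipped to $[-T,T]$. A nonnegative matrix with row sums at most $r$ and column sums at most $c$ has norm at most $\sqrt{rc}$.

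**Nonbacktracking walks and the Bethe Hessian.** Let $A$ and $D$ be the adjacency and degree matrices, and let $A^{(j)}$ count nonbacktracking walks of length $j$. Without a subscript these refer to $G$. We have
$$A^2=A^{(2)}+D,\qquad AA^{(j)}=A^{(j+1)}+(D-I)A^{(j-1)}\quad(j\ge2).\tag{1}$$
The Bethe Hessian is $H_G(t)\triangleq I-tA+t^2(D-I)$.

**Fact 3.1** ([BLM15] and [MRW24, Lemma 5.4]). *Suppose $t\mu>1$ and $dt^2<1$. Whp $H_G(t)$ has at most two negative eigenvalues if $\lambda>0$, and at most one if $\lambda<0$.*

**Local statistics.** The *broadcast tree* is a Galton–Watson tree with Poisson$(d)$ offspring. Its root has a uniform spin, and each child copies its parent's spin with probability $(1+\lambda)/2$. Let $Z_j$ be the size of generation $j$.

**Fact 3.2** (see [MNS15, BLM15]).

(a) *Let $f$ be a function of a labeled rooted ball of fixed radius, bounded by a polynomial in the size of the ball. The average of $f$ over the vertices of $(x,G)$ converges in probability to its expectation on the broadcast tree.*

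(b) *There are $C,c>0$, depending on $d$, such that $\Pr[\exists j:Z_j>sd^j]\le Ce^{-cs}$ for all $s\ge0$.*

**Martingales.** Part (a) below is Burkholder's inequality [Bur73]. Part (b) follows by stopping and Markov's inequality, and part (c) from the exponential supermartingale.

**Fact 3.3.** *Let $(X_a)$ be a finite adapted sequence, and let $\bar X_a$ be the conditional mean of $X_a$ given the past.*

(a) *If all $\bar X_a=0$ and $p\ge2$, then $\big\|\max_r|\sum_{a\le r}X_a|\big\|_{L^p}\le Cp\,\big\|(\sum_aX_a^2)^{1/2}\big\|_{L^p}$ for an absolute constant $C$.*

(b) *If all $X_a\ge0$, then $\Pr[\sum X_a\ge u\text{ and }\sum\bar X_a\le v]\le v/u$.*

(c) *If all $X_a\in\{0,1\}$, then $\Pr[\sum X_a\ge2\sum\bar X_a+u]\le e^{-u}$.*

## 4 Recovery algorithm

**Definition 4.1 (Recovery oracle).** A *query* $(v,i)$ returns the $i$-th smallest neighbor of $v$, or reports that there is none. A *recovery oracle with $q$ queries* receives a vertex $v$ and a random seed, makes at most $q$ adaptive queries, and outputs $\hat x_v\in\{\pm1\}$. All vertices use the same seed, which is independent of the input graph.

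**Theorem 4.2.** *Suppose $d\lambda^4>1$. There is $c=c(d,\lambda)>0$ such that for every $\varepsilon>0$ there are $\delta>0$ and a polynomial-time recovery oracle with $O(n^{1/2+\alpha+\varepsilon})$ queries satisfying the following. Whp over $(x,G)$, on every $\delta$-corruption $\tilde G$, the output satisfies $|\langle\hat x,x\rangle|\ge cn$ whp over the seed. Only $O(n^{1/2+\varepsilon})$ of the queries depend on $v$.*

**Theorem 4.3.** *Let $\beta\triangleq1/\max\{1,2-2\alpha\}$ and $\varepsilon>0$. Given two distinct vertices $u,v$, no algorithm making $n^{\beta-\varepsilon}$ adaptive queries to $G$ predicts $x_ux_v$ with probability more than $1/2+o(1)$. Consequently, every recovery oracle with $n^{\beta-\varepsilon}$ queries has $\mathbf E\langle\hat x,x\rangle^2=o(n^2)$.*

The algorithm uses constants $t,B,c_0,\varepsilon_1,C_1,T$ that depend only on $(d,\lambda)$. They are fixed in Sections 5 and 7. After them we choose $\ell$ large, depending on $\varepsilon$, and finally $\delta$ small. Put
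$$\Delta\triangleq\ell^2d^\ell,\qquad\rho\triangleq2(\ell+1)d^{-\ell/2},\qquad\vartheta\triangleq\frac{\varepsilon_1|\lambda|^\ell}{6\ell^2},\qquad y\triangleq\mu^{-\ell}A^{(\ell)}x.$$
The vector $y$ is used only in the analysis.

Let $R$ be the set of vertices of degree at most $B$ in $\tilde G$, and let $\Pi_R$ be the coordinate projection onto $R$. For $z$ supported on $R$, define
$$\mathcal E(z)\triangleq\tfrac1n\langle z,H_{\tilde G}(t)z\rangle+d\left(\tfrac1n\langle z,\mathbf1\rangle\right)^2.$$

---

**Algorithm 4.4.**

**Phase 1: A sparse walk matrix.** Call a vertex *tame* if, for each $0\le j\le\ell$, at most $\ell^2d^j$ nonbacktracking walks of length $j$ start from it. Let $\Delta\cdot P(u,v)$ count the nonbacktracking walks of length $\ell$ from $u$ to $v$ in $\tilde G$ that visit only tame vertices. A row of $P$ costs $O_\ell(1)$ queries, and is computed only when needed.

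**Phase 2: A subspace containing the signal.** Apply Theorem 6.2 to $P$, with parameters $\Delta,\rho,\vartheta$, to obtain access to the rows of a matrix $\Phi\in\mathbb R^{n\times k}$. Replace its rows outside $R$ by zero.

**Phase 3: Rounding.** Run the search of Section 7, which either fails or returns $a\in\mathbb R^k$.

Repeat Phases 2 and 3 independently $\lceil\log n\rceil$ times, and keep the first successful pair $(\Phi,a)$. Let $\hat z\triangleq[\Phi a]_T$, or $\hat z\triangleq0$ if every attempt fails. On input $v$, output a random sign with mean $\hat z_v/T$, using random bits specific to $v$.

---

### 4.1 Analysis of the algorithm

*Proof of Theorem 4.2.* Fix $(x,G)$ for which Lemmas 5.1–5.3 hold, and fix a $\delta$-corruption.

By Lemma 5.1, $P$ satisfies Assumption 6.1 and $\|\Delta\mu^{-\ell}Px-y\|_n\le\varepsilon_1/2$. Also $3\vartheta\Delta|\mu|^{-\ell}=\varepsilon_1/2$. Theorem 6.2 therefore shows that, with probability at least $1/2$, some $a^*$ satisfies
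$$\|\Phi a^*-\Pi_Ry\|_n\le\varepsilon_1.\tag{2}$$
By Lemma 7.1, whp some attempt succeeds and $\mathcal E(\hat z)\le-c_0/9$.

One edit changes $\langle\hat z,H\hat z\rangle$ by at most $4T^2$. For $\delta\le c_0/(400T^2)$ we get
$$\tfrac1n\langle\hat z,H_G(t)\hat z\rangle+d\left(\tfrac1n\langle\hat z,\mathbf1\rangle\right)^2\le-c_0/10.$$
Lemma 5.2 now gives $\langle\hat z,x\rangle^2\ge c_0n^2/(11d)$. By Hoeffding's inequality, whp $\langle\hat x,x\rangle=\langle\hat z,x\rangle/T+o(n)$.

It remains to count queries. Let $b=1/(3\rho^2)$. As $\ell\to\infty$, the two exponents in Theorem 6.2 satisfy
$$\frac{2\log(1/\vartheta)}{\log b}\to\alpha,\qquad\frac{\log(10\Delta)}{2\log b}\to\frac12.$$
Each search reads $O(k\log^2n)$ rows of $\Phi$, and labeling $v$ needs one more. Taking $\ell$ large gives both query bounds. ∎

## 5 The walk matrix and the Bethe Hessian

### 5.1 Sparse vectors and the planted signal

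**Lemma 5.1.** *For every $\varepsilon_1>0$, all large $\ell$ and every $\gamma>0$, there is $\delta>0$ such that whp every $\delta$-corruption satisfies:*

1. *There is a set $Q$ with $|Q|\le\gamma n$ such that $\|Pz\|\le\rho\|z\|$ whenever $z$ vanishes on $Q$ and has at most $\lceil n/\log n\rceil$ nonzero entries.*
2. *$\|\Delta\mu^{-\ell}Px-y\|_n\le\varepsilon_1/2$.*

*Proof.* Let $P_0$ be the matrix of Phase 1 for $G$. Let $Q$ consist of the vertices within $G$-distance $2\ell$ of an endpoint of an edit. The rows and columns of $P$ and $P_0$ indexed outside $Q$ agree. By Fact 3.2(a), the squared sizes of the radius-$2\ell$ balls sum to $O_\ell(n)$. Hence $|Q|=O_\ell(\sqrt\delta\,n)$ by Cauchy–Schwarz.

*Item 1.* Put $\eta=1/(2\ell)$. For $j=o(n)$, the expected number of $j$-sets spanning at least $j'=\lceil(1+\eta)j\rceil$ edges is at most
$$\binom nj\binom{j^2}{j'}(2d/n)^{j'}\le\big(C(j/n)^\eta\big)^j.$$
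So whp every set of $j\le n/\sqrt{\log n}$ vertices spans at most $(1+\eta)j$ edges.

Given $z$, let $F$ be the subgraph of $G$ induced by the vertices of all length-$\ell$ nonbacktracking walks that start in the support of $z$ and visit only tame vertices. Then $F$ has $O_\ell(n/\log n)$ vertices, and $Pz=P_0z=A_F^{(\ell)}z/\Delta$.

By Hall's theorem, each edge of $F$ can split one unit of mass between its endpoints so that no vertex receives more than $1+\eta$. Dividing by $1+\eta$ gives a fractional matching between edges and vertices, which is a convex combination of matchings. Sample one of these matchings, keep the matched edges, and orient each away from its matched vertex.

This gives a random subgraph $F'$ with out-degrees at most one. It contains each edge with probability at least $1-\eta$, and hence each length-$\ell$ walk with probability at least $1/2$.

Let $J$ be the adjacency matrix of the orientation. Once a nonbacktracking walk in $F'$ moves against the orientation, it must keep doing so. Thus $A_{F'}^{(\ell)}\le\sum_{i=0}^\ell J^i(J^\top)^{\ell-i}$ entrywise. The matrix $J^i$ has row sums at most $1$ and, by tameness, column sums at most $\ell^2d^i$. Therefore
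$$\|A_F^{(\ell)}\|\le2\,\mathbf E\|A_{F'}^{(\ell)}\|\le2(\ell+1)\ell^2d^{\ell/2}=\rho\Delta.$$

*Item 2.* The vectors $\Delta P_0x$ and $A^{(\ell)}x$ differ only at vertices within distance $\ell$ of a non-tame vertex of $G$. There they differ by at most the number of length-$\ell$ nonbacktracking walks from that vertex.

By Fact 3.2, whp the fraction of non-tame vertices is $O(e^{-c\ell^2})$, while ball sizes and walk counts have empirical fourth moments $e^{O(\ell)}$. Two applications of Cauchy–Schwarz give
$$\|\Delta P_0x-A^{(\ell)}x\|_n^2\le e^{O(\ell)-c\ell^2/4}.$$
Finally, $\|Px-P_0x\|_n\le2\sqrt{|Q|/n}$, which tends to zero with $\delta$. ∎

### 5.2 Negative directions of the Bethe Hessian

Let $\tau\triangleq d/\mu^2<1$. Fix $t$ such that
$$t\mu>1,\qquad dt^2<1,\qquad\tfrac t\mu(d+1-\tau)<1.\tag{3}$$
The last two inequalities are strict at $t=1/\mu$, so a slightly larger $|t|$ works. Write $H=H_G(t)$.

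For $f\in\{x,\mathbf1\}$, put $\mu_x=\mu$, $\mu_{\mathbf 1}=d$, and $m_j\triangleq A^{(j+1)}f-\mu_fA^{(j)}f$. On the broadcast tree, given generations $0,\dots,j$, the root's entry of $m_j$ has mean zero and variance $dZ_j$. So for each fixed $j$, whp
$$\|(D+I)m_j\|_n^2\le Cd^j,\qquad\langle m_j,x\rangle=o(n),\qquad\langle m_j,\mathbf1\rangle=o(n),\tag{4}$$
where $C$ does not depend on $j$.

**Lemma 5.2.** *Whp, every $z\in\mathbb R^n$ satisfies*
$$\langle z,Hz\rangle\ge-\tfrac dn\left(\langle z,x\rangle^2+\langle z,\mathbf1\rangle^2\right)-o(1)\|z\|^2.$$

*Proof.* Consider those $f\in\{x,\mathbf1\}$ with $t\mu_f>1$. By Fact 3.1, there are at least as many of them as negative eigenvalues of $H$. Fix $L\ge2$ and let $w_f\triangleq f+\sum_{j<L}t^{j+1}m_j$. Telescoping with (1) gives
$$Hw_f=-c_ff-t^{L+1}m_L+t^{L+2}(D-I)m_{L-1},$$
where $c_f\triangleq(1-t^2)(t\mu_f-1)\in(0,d)$.

Let $\epsilon_L=(|t|\sqrt d)^L$, and let $W$ have columns $w_f$. By (4),
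$$\|w_f\|_n=O(1),\qquad\|Hw_f+c_ff\|_n=O(\epsilon_L),\qquad\tfrac1nW^\top HW=-\mathrm{diag}(c_f)+O(\epsilon_L).$$
For large $L$ the last matrix is negative definite.

The vector $z'=z-W(W^\top HW)^{-1}W^\top Hz$ is $H$-orthogonal to the columns of $W$. So $\langle z',Hz'\rangle\ge0$, since otherwise $H$ would have too many negative eigenvalues. Hence
$$\langle z,Hz\rangle\ge z^\top HW(W^\top HW)^{-1}W^\top Hz\ge-\sum_f\frac{c_f}n\langle z,f\rangle^2-O(\epsilon_L)\|z\|^2.$$
Let $L\to\infty$ slowly with $n$. ∎

**Lemma 5.3.** *There are $c_0,B>0$ such that for every $\varepsilon_1>0$ there is $C_1$ with the following property. For all large $\ell$ and then all small $\delta$, whp, for every $\delta$-corruption, the vector $z^*\triangleq\Pi_R[y]_{C_1}$ satisfies*
$$\mathcal E(z^*)\le-c_0,\qquad\|z^*\|_n^2\le B,\qquad\|z^*-\Pi_Ry\|_n\le\varepsilon_1.$$

*Proof.* On the broadcast tree, let $\deg$ be the degree of the root. The root's entry of $y$ is a martingale in $\ell$. By the variance bound behind (4), it converges to a limit $Y$ in $L^2$ with weight $1+\deg$, and $\mathbf EY^2=1/(1-\tau)$.

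Let $Y'$ be the corresponding limit for an extra child of the root. Poisson size-biasing and $\mathbf E[YY']=\lambda$ give
$$\mathbf E[\deg\cdot Y^2]=d\,\mathbf E(Y+Y'/\mu)^2=\frac{d+2-\tau}{1-\tau}.$$
By (1),
$$HA^{(\ell)}=A^{(\ell)}-tA^{(\ell+1)}-t(D-I)\big(A^{(\ell-1)}-tA^{(\ell)}\big).$$
So, as $n\to\infty$ and then $\ell\to\infty$,
$$\tfrac1n\langle y,Hy\rangle\longrightarrow\frac{(1-t\mu)\left(1-\frac t\mu(d+1-\tau)\right)}{1-\tau}\triangleq-3c_0.$$
This limit is negative by (3).

We have $|\langle z,Hz'\rangle|\le2\|(D+I)^{1/2}z\|\,\|(D+I)^{1/2}z'\|$. So for large $B>\mathbf EY^2$ and large $C_1$, clipping $y$ and zeroing it at vertices of $G$-degree above $B$ leaves the form below $-2c_0n$, for all large $\ell$. The resulting vector has mean $o(1)$ by sign symmetry. Increasing $C_1$ ensures $\|y-[y]_{C_1}\|_n\le\varepsilon_1$.

Passing to $\tilde G$ changes at most $\delta n$ edges and $2\delta n$ coordinates. These coordinates have total $G$-degree $O(\sqrt\delta\,n)$. So the value of the functional changes by $O(C_1^2\sqrt\delta)$. ∎

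## 6 Local recovery of a subspace

This section concerns an arbitrary sparse matrix, accessed one row at a time.

**Assumption 6.1.** The matrix $P\in\mathbb R^{n\times n}$ is symmetric and nonnegative. Each row has sum at most $1$ and at most $\Delta$ nonzero entries. For constants $\rho,\vartheta\in(0,1)$, put
$$b\triangleq\frac1{3\rho^2},\qquad\gamma\triangleq\frac{\vartheta^2}{10^4b^4},\qquad s\triangleq\lceil n/\log n\rceil,$$
and suppose $2\le b\le\Delta$. There is an unknown set $Q$ with $|Q|\le\gamma n$ such that $\|Pz\|\le\rho\|z\|$ whenever $z$ vanishes on $Q$ and has at most $s$ nonzero entries.

**Theorem 6.2.** *Under Assumption 6.1 there is a random matrix $\Phi\in\mathbb R^{n\times k}$ with the following properties.*

1. ***Low dimension.*** *$k\le n^{2\log(1/\vartheta)/\log b+o(1)}$.*
2. ***Local access.*** *For some $q=O(n^{\log(10\Delta)/(2\log b)})$, after $kq$ row queries to $P$, any row of $\Phi$ can be computed with $q$ more, in polynomial time.*
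3. ***Approximation.*** *For each fixed $f\in[-1,1]^n$, with probability at least $1/2$ some $a$ satisfies $\|\Phi a-Pf\|_n\le3\vartheta$.*

Let $h$ be the largest integer with $b^{2h}\le s$, and put $N_j\triangleq\gamma b^j$. A *walk* moves according to $P$ and dies with the remaining probability.

---

**Algorithm 6.3.** Let $U_0=[n]$. For $1\le j\le h$ and $v\in U_{j-1}$, do the following, using random bits specific to $(v,j)$.

1. Launch Poisson$(N_j)$ independent walks $v=v_{-j},\dots,v_0,\dots,v_j$.
2. For $0\le i<j$, call a surviving walk *$i$-valid* if $v_r\in U_{|r|}$ for all $-j<r\le i$. Let $\mathsf Z_i$ count the ordered pairs of distinct $i$-valid walks with the same endpoint.
3. Put $v$ in $U_j$ if at most $(2b)^j$ walks were launched and $\mathsf Z_i\le(2b)^{j-1-i}$ for all $0\le i<j$.

Let $\Pi_j$ be the coordinate projection onto $U_j$, and define
$$X_j\triangleq\Pi_jP\,\Pi_{j-1}\cdots P\,\Pi_0,\qquad\Gamma_j\triangleq X_jX_j^\top.$$
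The matrix $\Phi$ consists of $k\triangleq\lceil\vartheta^{-4h}\log^4n\rceil$ independent uniformly random columns of $\Gamma_h$.

---

Item 1 follows from $h\le\log n/(2\log b)$.

Put $\hat\Gamma_0\triangleq I$ and $\hat\Gamma_j\triangleq P\Gamma_{j-1}P$, so that $\Gamma_j=\Pi_j\hat\Gamma_j\Pi_j$. Since $\mathsf Z_{j-1}$ is even, $v$ is kept only if no two $(j-1)$-valid walks collide.

### 6.1 Proof of Item 2: deciding membership

**Lemma 6.4.** *Membership in $U_j$ can be decided with at most $(10\Delta)^j$ row queries.*

*Proof.* Let $q_j$ be the cost, with $q_0=0$. First decide whether $v\in U_{j-1}$. If so, and if at most $(2b)^j$ walks are to be launched, generate them with at most $2j(2b)^j$ queries.

At position $-i$ the walks visit at most $\Delta^{j-i}$ distinct vertices. Testing all of these identifies the $0$-valid walks and determines $\mathsf Z_0$.

Now process $i=1,\dots,j-1$ in order, stopping as soon as a bound in Step 3 fails. A walk contributes to $\mathsf Z_i$ only if it contributes to $\mathsf Z_{i-1}$. There are at most $\mathsf Z_{i-1}\le(2b)^{j-i}$ such walks, and we test $v_i\in U_i$ only for them. Thus
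$$q_j\le2j(2\Delta)^j+3\sum_{i<j}(2\Delta)^{j-i}q_i,$$
and $q_j\le5^j(2\Delta)^j$ follows by induction. ∎

A row of $X_h$ therefore costs at most $\sum_i\Delta^{h-i}(q_i+1)=O((10\Delta)^h)$ queries. The entries of $\Gamma_h$ are inner products of such rows. Storing the $k$ rows of $X_h$ indexed by the sampled columns proves Item 2.

### 6.2 Few vertices are deleted

**Lemma 6.5.** *We have $\mathbf E[n-|U_h|]\le201b^4\gamma n$. Moreover, with probability at least $1-1/n$, every column of $\Gamma_h$ has norm at most $8(\log n)/N_h$.*

*Proof.* Condition on $U_0,\dots,U_{j-1}$ and fix $v\in U_{j-1}$. The numbers of $(j-1)$-valid walks ending at the various vertices $u$ are independent Poisson variables with means $a_u=N_j\hat\Gamma_j(v,u)$. So the probability $\pi$ that $v$ is kept satisfies
$$\pi\le\prod_u(1+a_u)e^{-a_u}.\tag{5}$$

Since $a_u-\log(1+a_u)\ge a_u^2/(2+2a_u)$, we have $\pi\le e^{-\|a\|/4}$ when $\|a\|\ge1$. A union bound at level $h$ proves the second assertion.

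**Charging to $Q$.** Since $e^{a_u}\ge(1+a_u)(1+a_u^2/4)$, inequality (5) also gives $\pi\|a\|^2\le4(1-\pi)$. Let $\Pi_Q$ project onto $Q$, and define
$$F_j\triangleq N_j^2\,\mathbf E\|\hat\Gamma_j\|_F^2,\qquad F_j^Q\triangleq N_j^2\,\mathbf E\|\Pi_Q\Gamma_j\|_F^2.$$
For $j\ge1$, it follows that $F_j^Q$ is at most four times the expected number of vertices of $Q$ deleted at level $j$. A vertex is deleted only once, so
$$\sum_{j=0}^hF_j^Q\le5\gamma n.\tag{6}$$

**Decay of the Frobenius norm.** Split any vector $z$ into its restriction to $Q$, its $s$ largest remaining entries, and the rest. The last part has norm at most $\|z\|_1/\sqrt s$. As $\|P\|\le1$,
$$\|Pz\|\le\rho\|z\|+\|\Pi_Qz\|+\|z\|_1/\sqrt s.$$
The columns of $\Gamma_{j-1}$ and of $\Gamma_{j-1}P$ have $\ell_1$ norm at most $1$. Applying the inequality to both, and using symmetry, gives
$$\|\hat\Gamma_j\|_F\le\rho^2\|\Gamma_{j-1}\|_F+2\|\Pi_Q\Gamma_{j-1}\|_F+2\sqrt{n/s}.$$
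Since $3b^2\rho^4=1/3$,
$$F_j\le\tfrac13F_{j-1}+12b^2F_{j-1}^Q+12N_j^2n/s.$$
Sum over $j$, using (6), $F_0\le\gamma n$ and $\sum_jN_j^2\le\frac43\gamma s$. This gives
$$\sum_{j=0}^hF_j\le100b^2\gamma n.\tag{7}$$

**Counting deletions.** At level $j$, the probability that a walk from $v$ is $i$-valid and ends at $u$ is the $(v,u)$ entry of $PX_{j-1}X_i^\top P^{j-i}$. Hence the conditional means of $\mathsf Z_i$, summed over $v$, total at most
$$N_j^2\|X_{j-1}X_i^\top\|_F^2=N_j^2\langle X_{j-1}^\top X_{j-1},X_i^\top X_i\rangle\le N_j^2\|\Gamma_{j-1}\|_F\|\Gamma_i\|_F.$$
We have $N_j^2=b^2\cdot b^{j-1-i}N_{j-1}N_i$. By Markov's inequality, the expected number of vertices violating the bound on $\mathsf Z_i$ at level $j$ is at most
$$b^2\,2^{-(j-1-i)}\cdot\frac{F_{j-1}+F_i}2.$$
By (7), the sum over $i<j\le h$ is at most $200b^4\gamma n$. Launching too many walks accounts for at most $\sum_{j\ge1}2^{-j}\gamma n=\gamma n$ further deletions in expectation. ∎

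### 6.3 Proof of Item 3: nested trimming preserves the signal

The next lemma holds for *every* nested sequence of sets.

**Lemma 6.6.** *For every $f\in\mathbb R^n$ there is $w$ with*
$$\|w\|\le\vartheta^{-2h}\|f\|\qquad\text{and}\qquad\|\Pi_hP\,\Pi_{h-1}f-\Gamma_hw\|\le\vartheta\|f\|.$$

*Proof.* Let $g=\Pi_hP\,\Pi_{h-1}f$. Let $z$ be the projection of $g$ onto the eigenspaces of $\Gamma_h$ with eigenvalue at most $\vartheta^{2h}$. Then $g-z=\Gamma_hw$ for some $w$ of the stated norm. In particular, $z$ is supported on $U_h$.

Put $z_h=z$ and $z_{j-1}=\Pi_{j-1}Pz_j$. Then $\|z_0\|^2=\langle z,\Gamma_hz\rangle\le\vartheta^{2h}\|z\|^2$. Because $U_j\subseteq U_{j-2}$,
$$\|z_{j-1}\|^2=\langle z_j,Pz_{j-1}\rangle=\langle z_j,z_{j-2}\rangle\le\|z_j\|\,\|z_{j-2}\|.$$
If $z_{h-1}\neq0$, the ratios $\|z_{j-1}\|/\|z_j\|$ can therefore only increase as $j$ decreases. Their product is at most $\vartheta^h$, so in every case $\|z_{h-1}\|\le\vartheta\|z\|$. Finally,
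$$\|z\|^2=\langle z,g\rangle=\langle z_{h-1},f\rangle\le\vartheta\|z\|\,\|f\|.\qquad∎$$

Now let $f\in[-1,1]^n$. By Lemma 6.5, with probability at least $0.9$ the column bound holds and $n-|U_h|\le\vartheta^2n/4$. On this event,
$$\|Pf-\Pi_hP\,\Pi_{h-1}f\|\le2\sqrt{n-|U_h|}\le\vartheta\sqrt n.$$

We finish with the column-sampling argument of Frieze, Kannan & Vempala [FKV04]. Let $w$ be as in Lemma 6.6. If the sampled columns are $v_1,\dots,v_k$, set $a_i=nw_{v_i}/k$. Then $\Phi a$ has mean $\Gamma_hw$, and
$$\mathbf E\|\Phi a-\Gamma_hw\|^2\le\frac nk\cdot\frac{64\log^2n}{N_h^2}\cdot\vartheta^{-4h}n=o(n),$$
since $N_h^2=\Omega(n/\log n)$. Adding the three errors proves Item 3, and with it Theorem 6.2.

## 7 Rounding algorithm

We must find $a$ such that $\mathcal E([\Phi a]_T)$ is negative. We use a semidefinite program with bounded entries, as in [GV16, HHM+26], followed by the Gaussian clipping of Charikar & Wirth [CW04].

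Sample $M\triangleq\lceil k\log^2n\rceil$ independent uniform vertices $u_1,\dots,u_M$. Let $N[u]$ be the closed neighborhood of $u$ in $\tilde G$. For $z$ supported on $R$, define
$$\hat{\mathcal E}(z)\triangleq\frac1M\sum_iz_{u_i}\big(H_{\tilde G}(t)z\big)_{u_i}+d\Big(\frac1M\sum_iz_{u_i}\Big)^2,\qquad\|z\|_S^2\triangleq\frac1M\sum_{i:\,u_i\in R}\ \sum_{v\in N[u_i]}z_v^2.$$
Both depend on at most $(B+1)M$ coordinates. For a constant $C_2=C_2(B,d)$, Cauchy–Schwarz gives
$$|\hat{\mathcal E}(z)-\hat{\mathcal E}(z')|\le C_2\|z-z'\|_S\,(\|z\|_S+\|z'\|_S).\tag{8}$$

Set $C_3\triangleq40(B+1)^2$ and $\varepsilon_1\triangleq\min\{1,c_0/(32C_2C_3)\}$. Take $C_1$ from Lemma 5.3, and choose $T$ so that $3(B+1)C_1^4/T^2\le\varepsilon_1^2$.

**The search.** Find a covariance matrix for a centered Gaussian pair $(z,a)$, where $z$ is indexed by the relevant coordinates in $R$, such that
$$\mathbf Ez_v^2\le C_1^2\ \text{ for all }v,\qquad\mathbf E\hat{\mathcal E}(z)\le-\frac{c_0}2,\qquad\mathbf E\|z\|_S^2\le C_3,\qquad\mathbf E\|z-\Phi a\|_S^2\le C_3\varepsilon_1^2.$$
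This is a semidefinite program. If it is feasible, sample $(z,a)$ and return $a$ provided $\hat{\mathcal E}([\Phi a]_T)\le-c_0/8$. Otherwise, fail.

**Lemma 7.1.** *If (2) and the conclusion of Lemma 5.3 hold, the search succeeds with probability $\Omega(1)$. For every $\Phi$, the probability that it returns $a$ with $\mathcal E([\Phi a]_T)>-c_0/9$ is $n^{-\omega(1)}$.*

*Proof.* For fixed $z$ supported on $R$, the mean of $\|z\|_S^2$ over the sample is at most $(B+1)\|z\|_n^2$. We have $\|z^*-\Phi a^*\|_n\le2\varepsilon_1$, and $z^*$ is bounded. By the inequalities of Markov and Hoeffding, the rank-one covariance given by $(z^*,a^*)$ is feasible with probability at least $1/2$.

For any feasible solution, let $\hat z=[\Phi a]_T$. Clipping is $1$-Lipschitz, and $\mathbf E(z_v-[z_v]_T)^2\le3C_1^4/T^2$. So $\mathbf E\|\hat z-z\|_S^2\le4C_3\varepsilon_1^2$. By (8),
$$\mathbf E\hat{\mathcal E}(\hat z)\le-c_0/2+8C_2C_3\varepsilon_1\le-c_0/4.$$
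Since $|\hat{\mathcal E}(\hat z)|=O(1)$, the final check passes with constant probability.

For the second assertion, fix a small constant $\eta>0$ and round each coordinate of $[\Phi a]_T$ down to a multiple of $\eta$. This changes $\mathcal E$ and $\hat{\mathcal E}$ by $O(\eta)$. The rounded vector is determined by the position of $a$ relative to $O(n)$ hyperplanes in $\mathbb R^k$, so it takes $n^{O(k)}$ values.

For each value, Hoeffding's inequality gives $|\hat{\mathcal E}-\mathcal E|\le\eta$ except with probability $e^{-\Omega(M)}$. A union bound finishes the proof. ∎

## 8 Lower bound for adaptive algorithms

We prove Theorem 4.3. The notation of Sections 4–7 is not used here, apart from $\beta$. We may assume $\varepsilon<\beta$, and we put $m\triangleq\lfloor n^{\beta-\varepsilon/2}\rfloor$. All estimates are uniform over algorithms.

### 8.1 The explored forest

We let a query reveal an entire neighborhood. The model is invariant under relabeling, so we may hide vertex names behind a uniformly random permutation. A name not seen before then denotes a uniform unseen vertex, and names reveal only which vertices coincide.

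Choose $d'=d+O(1/n)$ and $\lambda'=\lambda+O(1/n)$ so that $1-e^{-d'(1\pm\lambda')/n}=d(1\pm\lambda)/n$. We answer queries by growing a forest of *nodes* $1,2,\dots$, one at a time. Node $a$ has a spin $\sigma_a$, and is mapped to an independent uniform vertex of community $\sigma_a$.

- When an unseen vertex is requested, we create roots with uniform spins until one is mapped to an unseen vertex.
- When $u$ is first queried, its earliest node receives Poisson$(d')$ children. Each copies that node's spin with probability $(1+\lambda')/2$. We join $u$ to each unqueried vertex $v\ne u$ to which some child is mapped.

By Poisson thinning, this generates $G$ exactly.

We start with two roots, nodes $1$ and $2$. Except with probability $1/n$, they represent the two given vertices. Whp at most $m$ nodes are needed, and we stop or add roots so that there are exactly $m$.

Call a node *new* if no earlier node is mapped to the same vertex. If $a$ is not new, let $\xi_a$ be the earliest node mapped to its vertex, and call $\{a,\xi_a\}$ a *collision edge*. The *transcript* consists of the forest, the collision edges and the algorithm's coins. It suffices to show that the transcript does not predict $\sigma_1\sigma_2$.

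Let $V_a$ be the set of new nodes before $a$. Given the spins and the past, $\xi_a=b$ with probability $(1+\sigma_a\sigma_b)/n$ for each $b\in V_a$. Let $\Pr_0$ be the law of the transcript when this probability is replaced by $1/n$. **All probabilities below refer to $\Pr_0$.**

For $b\in V_a$, put
$$Y_{ab}\triangleq\mathbf 1[\xi_a=b]-\frac{\mathbf 1[a\text{ is new}]}{n-|V_a|},$$
and put $Y_{ab}=0$ otherwise. We write $a^-$ for the moment when the parent of $a$ is known but its collision is not. Given the history at $a^-$, each $Y_{ab}$ has mean zero.

For $S\subseteq[r]$, define
$$L_S(r)\triangleq\mathbf E_\sigma\Big[\prod_{c\in S}\sigma_c\prod_{a\le r}\Big(1+\sum_{b<a}\sigma_a\sigma_bY_{ab}\Big)\Big],$$
where $\sigma$ is the broadcast process on the forest. Then $L_\emptyset(m)$ is the likelihood ratio of the transcript, and $L_{\{1,2\}}(m)/L_\emptyset(m)$ is the posterior mean of $\sigma_1\sigma_2$.

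These quantities obey a linear recursion. If $a\notin S$, then $L_S(a^-)=L_S(a-1)$. If $a\in S$ has parent $c$, then $L_S(a^-)=\lambda'L_{S\triangle\{a,c\}}(a-1)$. If $a\in S$ is a root, then $L_S(a^-)=0$. Finally,
$$L_S(a)=L_S(a^-)+\sum_{b<a}Y_{ab}\,L_{S\triangle\{a,b\}}(a^-).\tag{9}$$

### 8.2 Dominating the likelihood ratio

Fix constants $d_1>d$ and $\theta\in(\lambda^2,1)$, and let
$$\chi\triangleq\Big(\sum_{i\ge0}\theta^i\min\{d_1^i,m\}^{1/2}\Big)^2.$$
With $\alpha_1=\log(1/\theta)/\log d_1$, we have $\chi\le n^{o(1)}\max\{1,m^{1-2\alpha_1}\}$. By the definition of $\beta$, we can choose $d_1,\theta$ so close to $d,\lambda^2$ that
$$m\chi\le n^{-\Omega(1)}\cdot n.\tag{10}$$

Put $p\triangleq\log^2n$ and $\kappa\triangleq\log^5n$. Define $W_S$ by the same recursion as $L_S$, starting from $W_\emptyset(0)=1$, with two changes:

- $\lambda'$ is replaced by $\theta$;
- $Y_{ab}$ is replaced by $\kappa(\mathbf 1[\xi_a=b]+1/n)$, for every $b<a$.

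Then $W_S\ge0$, and $W_S=0$ implies $L_S=0$. We use the convention $0/0=0$.

**Lemma 8.1.** *The ratios $|L_{\{1,2\}}(m)|/\sqrt{W_{\{1,2\}}(m)}$ and $|L_\emptyset(m)-1|/\sqrt{W_\emptyset(m)-1}$ have bounded expectation.*

*Proof.* Let $R_S(s)$ be the maximum of $|L_S(r)|/\sqrt{W_S(r)}$ over $r\le s$ with $S\subseteq[r]$. We prove by induction on $s$ that $\|R_S(s)\|_{L^p}\le2$ for every $S\subseteq[s]$. The case $s=0$ is trivial.

Fix $S$. Let $R^*$ be the maximum of $R_{S'}(s-1)$ over the sets $S'\subseteq[s-1]$ with $|S'\triangle S|\le2$. There are at most $m^2$ of them, so
$$\|R^*\|_{L^p}\le2m^{2/p}=2+o(1).$$

Let $a_0=\max S$, or $a_0=1$ if $S$ is empty. For $a_0\le a\le s$, put $v_{ab}=W_{S\triangle\{a,b\}}(a^-)$. The coefficient of $Y_{ab}$ in (9) has absolute value at most $R^*\sqrt{v_{ab}}$. Define
$$M(r)\triangleq L_S(r)-L_S(a_0^-),\qquad V(r)\triangleq\sum_{a=a_0}^r\sum_{b<a}\big(\mathbf 1[\xi_a=b]+\tfrac1n\big)v_{ab}.$$
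Then $W_S(r)=W_S(a_0^-)+\kappa V(r)$. We claim that
$$\Big\|\max_{r\le s}\frac{|M(r)|}{\sqrt{V(r)}}\Big\|_{L^p}=O(p).\tag{11}$$

Fix $u>0$, and call a pair $ab$ *large* if $v_{ab}>u$. If $V(r)\le u$, then no large pair has been a collision by time $r$. So the large pairs contribute at most
$$\frac{2R^*}n\sum_{\text{large}}\sqrt{v_{ab}}\le\frac{2R^*}{\sqrt u}\sum_{\text{large}}\frac{v_{ab}}n\le2R^*\sqrt u$$
to $|M(r)|$.

Let $M^u$ be the martingale formed by the other pairs, restricted to the steps $a$ at which $V(a-1)+\frac1n\sum_bv_{ab}\le u$. This condition is known at time $a^-$, and it holds for all $a\le r$ when $V(r)\le u$.

The squared increments of $M^u$ at collision steps sum to at most $2u(R^*)^2$. At any other step, Cauchy–Schwarz bounds the squared increment by $4(R^*)^2\frac1n\sum_bv_{ab}$. These bounds sum to at most $4u(R^*)^2$. Fact 3.3(a) therefore gives $\|\max_r|M^u(r)|\|_{L^p}=O(p\sqrt u)$.

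Positive values of $V$ lie between $n^{-O(m)}$ and $n^{O(m)}$. So $O(n)$ dyadic values of $u$ suffice to ensure $u/2<V(r)\le u$. Taking a maximum over them costs a factor $O(n)^{1/p}=O(1)$ in $L^p$, which proves (11).

If $S\ne\emptyset$, then $|L_S(a_0^-)|\le(|\lambda'|/\sqrt\theta)\,R^*\sqrt{W_S(a_0^-)}$. For large $n$ we obtain
$$\|R_S(s)\|_{L^p}\le(2+o(1))\frac{|\lambda'|}{\sqrt\theta}+O(p/\sqrt\kappa)\le2.$$
If $S=\emptyset$, the bound is $1+O(p/\sqrt\kappa)\le2$. This completes the induction and bounds the first ratio. The second is bounded by (11) with $S=\emptyset$. ∎

### 8.3 Counting paths

Give forest edges weight $\theta$ and collision edges weight $\kappa$. Let $\mathcal G(a,b)$ be the total weight of the self-avoiding paths from $a$ to $b$, where the weight of a path is the product of its edge weights.

**Lemma 8.2.** *Whp, $\mathbf1^\top\mathcal G\mathbf1$, $(\mathcal G\mathbf1)_1^2$ and $(\mathcal G\mathbf1)_2^2$ are all at most $m\chi\log^{O(1)}n$.*

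*Proof.* Let $\mathcal D_{c,i}$ be the set of descendants $i$ generations below node $c$. When a node is created, its future descendants are dominated by a fresh Poisson$(d_1)$ tree. By Fact 3.2(b), whp
$$|\mathcal D_{c,i}|\le\log^2n\cdot\min\{d_1^i,m\}\quad\text{for all }c,i.$$
Summed over all steps, the conditional probabilities of a collision touching $\mathcal D_{c,i}$ total at most $2m|\mathcal D_{c,i}|/n$. By Fact 3.3(c), whp every $\mathcal D_{c,i}$ contains at most
$$\log^3n\cdot\big(1+\tfrac mn\min\{d_1^i,m\}\big)\tag{12}$$
endpoints of collision edges, counted with multiplicity.

**Collisions are far apart.** Fix an integer $k_0$ with $m(m/n)^{k_0}\le1/n$. Choose $i_0=O(\log\log n)$ with $\theta^{i_0}\le\log^{-9k_0}n$. Forest balls of radius $2i_0$ have at most $\nu=\log^{O(1)}n$ nodes.

A *chain* is a sequence of distinct collision edges, each given a direction, in which each edge starts within forest distance $2i_0$ of the end of the previous one. Let $C_j$ count the chains of length $j$, with $C_0=m$.

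Removing the most recent edge from a chain leaves two shorter chains, possibly empty. Hence the conditional means of the increments of $C_j$ sum to at most
$$\frac{2\nu^2}n\sum_{i+i'=j-1}C_iC_{i'}.$$
By Fact 3.3(b) and induction, whp $C_j\le m(m/n)^j\log^{O(1)}n$ for all $j\le k_0$. In particular, there is no chain of length $k_0$.

**Decomposing paths.** Let $J(a,c)=1$ if $c$ is the parent of $a$, and $0$ otherwise. Put $\Psi\triangleq\sum_i\theta^iJ^i$, so that $\|\Psi\|\le\sqrt\chi\log n$. Let $K$ be the adjacency matrix of the collision edges.

Between collisions, a self-avoiding path climbs to an apex and then descends. The passage from one apex to the next descends $i$ steps, crosses a collision edge, and climbs $i'$ steps. It is counted by the matrix
$$E_{i,i'}\triangleq\kappa\,\theta^{i+i'}(J^i)^\top KJ^{i'}.$$
Bounding its row and column sums by (12) gives
$$\|E_{i,i'}\|\le\log^8n\cdot\phi(i)\phi(i'),\qquad\phi(i)\triangleq\theta^i\Big(1+\sqrt{\tfrac mn\min\{d_1^i,m\}}\Big).$$
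By (10), $\sum_i\phi(i)=O(1)$ and $\sum_{i>i_0}\phi(i)=O(\log^{-9k_0}n)$.

Call a passage *short* if $i,i'\le i_0$, and *long* otherwise. The sum of the short matrices has norm $O(\log^8n)$. The sum of the long ones has norm $O(\log^{8-9k_0}n)$.

No $k_0$ consecutive passages are short, since they would form a chain. So a path with $j$ collision edges has at least $\lfloor j/k_0\rfloor$ long passages. Summing over the patterns of short and long passages gives $\mathcal G\le\Psi\,\Xi\,\Psi^\top$ entrywise, for a nonnegative matrix $\Xi$ with
$$\|\Xi\|\le\sum_{j\ge0}\big(O(\log^8n)\big)^j\big(\log^{-9k_0}n\big)^{\lfloor j/k_0\rfloor}=\log^{O(1)}n.$$
Finally, $\|\Psi^\top\mathbf1\|\le\sqrt{m\chi}\log n$. Rows $1$ and $2$ of $\Psi$ are unit vectors, because these nodes are roots. The three bounds follow. ∎

*Proof of Theorem 4.3.* Add a *background edge* of weight $\kappa/n$ between every pair of nodes, allowing parallel edges. Unrolling the recursion shows that $W_S(m)$ is at most the total weight of the edge sets whose odd-degree nodes are exactly $S$.

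Let $\Sigma_{\rm cyc}$ be the total weight of all cycles, and $\Sigma_{12}$ that of all self-avoiding paths from $1$ to $2$. Decomposing edge sets into cycles and at most one path gives
$$W_\emptyset(m)\le e^{\Sigma_{\rm cyc}},\qquad W_{\{1,2\}}(m)\le\Sigma_{12}\,e^{\Sigma_{\rm cyc}}.$$

By Lemma 8.2 and (10), there is a deterministic $\zeta=n^{-\Omega(1)}$ that whp bounds both $\frac\kappa n\mathbf1^\top\mathcal G\mathbf1$ and $\frac\kappa n(\mathcal G\mathbf1)_1(\mathcal G\mathbf1)_2$. Cycles with $j\ge1$ background edges then have total weight at most $\zeta^j$. The same holds for paths from $1$ to $2$.

Every other cycle, and every other path from $1$ to $2$, is completed by a collision. Each possible collision has conditional probability $1/n$, and path weights only grow with time. So the conditional means of the newly completed weight sum to at most $\zeta$ for cycles and $2\zeta$ for paths. By Fact 3.3(b), $\Sigma_{\rm cyc}$ and $\Sigma_{12}$ tend to zero in probability.

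By Lemma 8.1, $L_\emptyset(m)\to1$ and $L_{\{1,2\}}(m)\to0$ in probability. Since $L_\emptyset(m)$ is nonnegative with mean one, it converges in $L^1$. As $|L_{\{1,2\}}(m)|\le L_\emptyset(m)$, we conclude that $\mathbf E_0|L_{\{1,2\}}(m)|\to0$. This expectation bounds the correlation of any predictor with $\sigma_1\sigma_2$ under the block model.

For a recovery oracle, apply this bound, with $\varepsilon/2$ in place of $\varepsilon$, to each product $\hat x_u\hat x_v$. Summing over $u,v$ gives $\mathbf E\langle\hat x,x\rangle^2=o(n^2)$. ∎
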